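\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{cite}

\begin{document}

\title{Information Entropy Dynamics and \\ a Short Proof of Convergence to the Gibbs Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Fradkov and Shalymov for the speed-gradient dynamics of a probability density function (pdf) on a compact carrier, under conservation of mass and energy. Solutions are assumed to be positive and defined for all $t\geq0$, with finite initial entropy and square-integrable logarithm. The energy density is either bounded, or square integrable and such that a Gibbs pdf with the prescribed energy exists. Every such solution is shown to converge to the Gibbs pdf in $L_1$ and at every point, and its differential entropy to converge to the maximum value. The proof applies one orthogonality relation to three test functions. It needs neither Barbalat's lemma nor a criterion for convergence of entropies.
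\end{abstract}

\section{Introduction}

A system left to itself is expected to drift toward the most disordered state that its conservation laws permit. Jaynes's maximum entropy principle (MaxEnt) identifies this state \cite{Jaynes}. The maximum entropy production principle (MEPP) adds that entropy grows on the way as fast as the constraints allow \cite{MS}. A model built on the MEPP agrees with MaxEnt only if its trajectories do approach the MaxEnt state.

For finitely many states, Fradkov derived such a model from the speed-gradient (SG) principle of control theory \cite{F07,F08}. Fradkov and Shalymov \cite{FS} carried it over to a pdf $p(t,r)$ on a compact carrier $\Omega$. Their evolution law is
\begin{equation}\label{law}
 \dot p=-\Gamma(I-\Psi)\log p,
\end{equation}
where $\Gamma>0$ and $\Psi$ is the orthogonal projector in $L_2(\Omega)$ onto the span of $1$ and the energy density $h$. Their main theorem \cite[Theorems 4--6]{FS} says that the Gibbs pdf $p^*=Ce^{-\mu h}$ is the unique equilibrium compatible with the constraints, that solutions converge to it, and that their entropies converge to the maximum. Theorems 1--3 of \cite{FS} are the version without the energy constraint. Later papers treat discrete distributions with Shannon and Tsallis entropies \cite{FS15}, and the R\'enyi entropy \cite{SF16}.

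The argument in \cite{FS} computes the Lagrange multipliers and differentiates the entropy twice in order to apply Barbalat's lemma. This calls for a bound, uniform in time, on integrals containing $1/p$. The argument then examines the angle between $\log p$ and $h$ in an auxiliary scalar product. Convergence of entropies is finally drawn from a criterion of Godavarti and Hero \cite{GH}. All these steps are avoided here.

Equation (\ref{law}) is formally the gradient flow of a convex functional, and two of our estimates are classical for such flows in Hilbert space: the comparison with a fixed state, and the monotonicity of the speed \cite{Brezis,PS}. For finite-dimensional SG systems the second one is noted in \cite{F07}. Both are proved below in a few lines. The Hilbert space estimates do not by themselves give pointwise convergence, and a pdf of finite entropy need not belong to $L_2$. A truncation and a two-point argument settle these matters.

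Equations like (\ref{law}), with the mass constraint alone and other nonlinearities, are studied in \cite{BS,HLN,PP}. For nonmonotone nonlinearities convergence can fail \cite{PP}. The idea of first finding the limit of the nonlocal term, which we use for pointwise convergence, appears in that literature \cite{HLN,PP}.

The main result of this paper is a self-contained proof of all the assertions of \cite{FS} listed above. It applies to positive global solutions with finite initial entropy and $\log p\in L_2$, as the computations in \cite{FS} presuppose. It covers every bounded nonconstant $h$, and every unbounded $h\in L_2$ for which a Gibbs pdf with the prescribed energy exists. As in \cite{FS}, the solution is taken as given.

Section II recalls the evolution law and Section III the Gibbs pdf. Section IV contains the theorems and their proofs. The Appendix comments on the assumptions and is not used in the proofs.

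\section{Speed-Gradient Principle}

Let $\Omega\subset\mathbb{R}^d$ be compact, with $\mathrm{mes}(\Omega)>0$. Integrals are over $\Omega$ unless marked otherwise, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(\Omega)$. Let $h\in L_2(\Omega)$ be a real function that is not almost everywhere (a.e.) constant. The goal functional is the differential entropy $S(p)=-\int p\log p\,dr$, and the constraints are
\begin{equation}\label{constr}
 \int p\,dr=1,\qquad \int ph\,dr=E.
\end{equation}

A velocity $u=\dot p$ respects (\ref{constr}) when $u\perp 1,h$, and then $\dot S=-(u,\log p)$. The SG principle takes $u$ proportional to the projection of $-\log p$ onto these directions. This gives (\ref{law}), that is,
\begin{equation}\label{mult}
 \dot p=-\Gamma\log p+\lambda_1(t)h+\lambda_2(t),\qquad \dot p\perp 1,h.
\end{equation}
We never need formulas for $\lambda_1,\lambda_2$, because they drop out of the relation
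\begin{equation}\label{key}
 (w,\dot p)=-\Gamma(w,\log p)\qquad\text{for all } w\in L_2(\Omega) \text{ with } w\perp 1,h.
\end{equation}

\section{Jaynes's Maximum Entropy Principle}

Call a pdf $g$ \emph{admissible} if $gh$ and $g\log g$ are integrable and $g$ satisfies (\ref{constr}). A \emph{Gibbs pdf} is an admissible pdf of the form $p^*=Ce^{-\mu h}$.

A Gibbs pdf exists whenever $h$ is bounded and $E$ is the energy of some positive pdf. Indeed, $h-E$ then takes each sign on a set of positive measure. So the smooth function $Z(\mu)=\int e^{-\mu(h-E)}dr$ tends to $\infty$ as $\mu\to\pm\infty$. At its minimum $Z'(\mu)=0$, which says that the normalization of $e^{-\mu h}$ has energy $E$.

We also need a standard form of Gibbs' inequality. Let $g$ and $p>0$ be pdfs with $g\log g$ and $g\log p$ integrable. From $\log x\leq 2(\sqrt x-1)$ we get $g\log p-g\log g\leq 2(\sqrt{gp}-g)$, and integration gives
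\begin{equation}\label{gibbs}
 \int g\log p\,dr+S(g)\leq-\|\sqrt g-\sqrt p\|^2\leq0.
\end{equation}

\section{Maximization of Entropy with the Speed-Gradient Method}

\subsection{System with a continuous distribution of states}

Write $p_t=p(t,\cdot)$. Our assumptions are the following.

(A1) For each $r\in\Omega$, the function $p(\cdot,r)$ is positive, is of class $C^1$ on $[0,\infty)$, and satisfies (\ref{law}). Moreover, $\log p_t\in L_2(\Omega)$ for each $t$, and $p_0$ is admissible.

(A2) A Gibbs pdf $p^*$ exists. By Section III, this follows from (A1) when $h$ is bounded.

Only the finiteness of $\mathrm{mes}(\Omega)$ is used, so an exceptional null set may be deleted from $\Omega$ beforehand.

Reading (\ref{mult}) at two points with different values of $h$ shows that $\lambda_1,\lambda_2$ are continuous. Hence $|\Psi\log p|\leq K(1+|h|)$ on any interval $[0,T]$, with $K$ depending on $T$. Since $p$ decreases when $\log p>\Psi\log p$ and increases when $\log p<\Psi\log p$,
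\begin{equation}\label{major}
 |\log p_t|\leq|\log p_0|+K(1+|h|),\qquad 0\leq t\leq T.
\end{equation}
Thus $\log p_t$, $\dot p_t$ and $p_t-p_0$ have a common majorant in $L_2$ on $[0,T]$. This justifies every differentiation under the integral sign below. In particular every $p_t$ is admissible, because $\dot p\perp1,h$ and $\partial_t(p\log p)=\dot p(1+\log p)$ has an integrable majorant.

The case of mass conservation alone needs no separate proof. Put $h=E=\mu=\lambda_1=0$, so that $p^*=1/\mathrm{mes}(\Omega)$. Each use of two points or two linear equations then becomes a use of one, and $B$ in Step 2 below need only have positive measure.

\subsection{Mass and energy constraints}

\subsubsection{Equilibrium stability}
For admissible $g$ put $V(g)=S(p^*)-S(g)$. This is the Lyapunov function of \cite{FS}, and it equals the relative entropy of $g$ with respect to $p^*$ \cite{Csiszar}.

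\medskip
\textbf{Theorem 1.}
\emph{Assume (A1) and (A2). Among admissible pdfs, up to null sets, $p^*$ is the only maximizer of $S$ and the only equilibrium of (\ref{law}). For every admissible $g$,}
\begin{equation}\label{lower}
 V(g)\geq\tfrac14\|g-p^*\|_{L_1}^2,
\end{equation}
\emph{and along the solution}
\begin{equation}\label{diss}
 \frac{d}{dt}V(p_t)=-\frac1\Gamma\|\dot p_t\|^2.
\end{equation}

\textbf{Proof.}
By (\ref{constr}), $\int g\log p^*dr=\log C-\mu E=-S(p^*)$. So (\ref{gibbs}) gives $V(g)\geq\|\sqrt g-\sqrt{p^*}\|^2$. The Cauchy--Schwarz inequality gives $\|g-p^*\|_{L_1}\leq2\|\sqrt g-\sqrt{p^*}\|$. This proves (\ref{lower}), so $p^*$ is the only maximizer.

A pdf is an equilibrium exactly when its logarithm lies in the span of $1$ and $h$. The admissible equilibria are therefore the Gibbs pdfs, and we have just seen that any Gibbs pdf is the unique maximizer.

Finally, $\frac{d}{dt}V(p_t)=(\dot p,1+\log p)=(\dot p,\log p)$, and (\ref{key}) with $w=\dot p$ gives (\ref{diss}). $\Box$

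\medskip
\subsubsection{Asymptotic convergence}
We now apply (\ref{key}) to two more test functions.

\medskip
\textbf{Theorem 2.}
\emph{Assume (A1) and (A2). As $t\to\infty$, $p(t,r)\to p^*(r)$ in $L_1(\Omega)$ and at every $r\in\Omega$. Moreover, $\lambda_1(t)\to-\Gamma\mu$ and $\lambda_2(t)\to\Gamma\log C$.}

\medskip
\textbf{Proof.}
\emph{Step 1: comparison with a fixed pdf.}
Let $g$ be admissible, with $g-p_0\in L_2$. Then $w=p_t-g$ lies in $L_2$ and is orthogonal to $1,h$. Also $g\log p_t=p_t\log p_t-w\log p_t$ is integrable. By (\ref{key}) and (\ref{gibbs}),
\begin{equation}\notag
 \frac{1}{2\Gamma}\frac{d}{dt}\|p_t-g\|^2=S(p_t)+\int g\log p_t\,dr\leq S(p_t)-S(g)=V(g)-V(p_t).
\end{equation}
Integrate over $[0,t]$. Since $V(p_t)$ is nonincreasing by (\ref{diss}), we obtain
\begin{equation}\label{compare}
 V(p_t)\leq V(g)+\frac{\|p_0-g\|^2}{2\Gamma t}.
\end{equation}

\emph{Step 2: convergence in $L_1$.}
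If $p_0-p^*\in L_2$, the choice $g=p^*$ gives $V(p_t)\to0$ at once. In general we replace the tail of $p^*$ by that of $p_0$.

The sets $A_n=\{r:\ p_0(r)+|h(r)|\leq n\}$ increase to $\Omega$. Fix one of them, $B=A_m$, on which $h$ is not a.e.\ constant. For $n\geq m$ put
\begin{equation}\notag
 g_n=p^*\mathbf 1_{A_n}+p_0\mathbf 1_{\Omega\setminus A_n}+(a_nh+b_n)\mathbf 1_B,
\end{equation}
where $a_n,b_n$ are chosen to make $g_n$ satisfy (\ref{constr}):
\begin{equation}\notag
 \int_B(a_nh+b_n)f\,dr=\int_{\Omega\setminus A_n}(p^*-p_0)f\,dr,\qquad f=1,\ h.
\end{equation}
The matrix of this system is the Gram matrix of $1,h$ on $B$, which is fixed and invertible. The right-hand sides tend to $0$, so $a_n,b_n\to0$.

On $B$ the function $h$ is bounded, and $p^*$ lies between two positive constants. Hence for large $n$ we have $g_n>0$ and
\begin{equation}\notag
 |g_n\log g_n|\leq|p^*\log p^*|+|p_0\log p_0|+\mathrm{const}.
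\end{equation}
Thus $g_n$ is admissible, and $V(g_n)\to0$ by dominated convergence, since $g_n\to p^*$ pointwise. The difference $g_n-p_0$ is bounded, so (\ref{compare}) applies to $g_n$. Letting first $t\to\infty$ and then $n\to\infty$ gives
\begin{equation}\label{Vzero}
 V(p_t)\to0.
\end{equation}
By (\ref{lower}), $p_t\to p^*$ in $L_1$.

\emph{Step 3: convergence at every point.}
Fix $s>0$ and take $w=p_{t+s}-p_t$ in (\ref{key}), at both times $t+s$ and $t$. Since the logarithm is increasing,
\begin{equation}\notag
 \frac12\frac{d}{dt}\|p_{t+s}-p_t\|^2=-\Gamma\,(p_{t+s}-p_t,\ \log p_{t+s}-\log p_t)\leq0.
\end{equation}
So $\|p_{t+s}-p_t\|/s$ is nonincreasing in $t$, and so is its limit $\|\dot p_t\|$ as $s\to0$. By (\ref{diss}), $\int_0^\infty\|\dot p_t\|^2dt<\infty$. Therefore $\|\dot p_t\|\to0$.

Any sequence of times tending to $\infty$ now has a subsequence along which $\dot p_t\to0$ and $p_t\to p^*$ a.e. Reading (\ref{mult}) at two points of convergence with different values of $h$ gives $\lambda_1\to-\Gamma\mu$ and $\lambda_2\to\Gamma\log C$ along the subsequence. These limits do not depend on the sequence, so they hold as $t\to\infty$.

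For each fixed $r$, equation (\ref{mult}) thus becomes
\begin{equation}\notag
 \dot p(t,r)=-\Gamma\log\frac{p(t,r)}{p^*(r)}+o(1).
\end{equation}
Let $\varepsilon>0$. For large $t$ we have $\dot p\leq-\Gamma\varepsilon/2$ whenever $p\geq e^{\varepsilon}p^*$, and $\dot p\geq\Gamma\varepsilon/2$ whenever $p\leq e^{-\varepsilon}p^*$. So $p(t,r)$ enters the interval $[e^{-\varepsilon}p^*(r),e^{\varepsilon}p^*(r)]$ and stays there. $\Box$

\medskip
\subsubsection{Convergence of differential entropies}
This was obtained on the way, and no further limit theorem is required.

\medskip
\textbf{Theorem 3.}
\emph{Assume (A1) and (A2). Then $S(p_t)$ is nondecreasing and tends to $S_{\max}=S(p^*)$. If also $p_0-p^*\in L_2(\Omega)$, then for $t>0$}
\begin{equation}\notag
 \tfrac14\|p_t-p^*\|_{L_1}^2\leq S_{\max}-S(p_t)\leq\frac{\|p_0-p^*\|^2}{2\Gamma t}.
\end{equation}

\textbf{Proof.}
The first assertion follows from (\ref{diss}) and (\ref{Vzero}). The second follows from (\ref{lower}) and from (\ref{compare}) with $g=p^*$. $\Box$

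\section{Conclusion}

Under (A1) and (A2), the SG dynamics leads to the MaxEnt state, and relation (\ref{key}) explains why. With $w=\dot p$ it shows that the entropy grows. With $w=p_t-g$ it shows that the entropy reaches its maximum in the limit. With $w=p_{t+s}-p_t$ it shows that the motion slows down, so that the multipliers converge and each value $p(t,r)$ follows them.

\appendix
{\bf Remarks on the Assumptions}

\emph{Existence of the Gibbs pdf.}
For unbounded $h$, assumption (A2) cannot be omitted, since it is the existence of the equilibrium itself. Take $\Omega=[0,1]$, $h=r^{-1/3}$ for $r>0$, and $p_0=\frac23h$, so that $E=2$. The function $e^{-\mu h}$ is integrable only for $\mu\geq0$. Its normalization then has energy at most $\int h\,dr=3/2$, because it is a nonincreasing function of $h$. So no admissible equilibrium exists.

\emph{Finite entropy.}
The Lyapunov function of \cite{FS} is finite only when $S(p_0)$ is. If $S(p_0)=-\infty$, the majorant (\ref{major}) shows that $S(p_t)=-\infty$ for all $t$, and the entropies cannot converge to $S_{\max}$.

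\emph{Square integrability of $\log p$.}
This condition is needed to write the expression for $\dot V$ in \cite{FS}. For bounded $h$ it costs nothing. Suppose that $\log p_t$ is only integrable, which suffices to define $\Psi\log p_t$. As in Section IV, $|\Psi\log p|\leq K$ on $[0,T]$, and (\ref{law}) gives
\begin{equation}\notag
 \min(\Gamma t,e^{-K-1})\leq p_t\leq\max(p_0,e^K),\qquad 0\leq t\leq T.
\end{equation}
Since $\log^2x\leq4x$ for $x\geq1$, assumption (A1) holds from any positive time on.

\end{document}
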